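\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\prox}{prox}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Sml}{\mathcal{S}_{m,L}}
\newcommand{\env}{\operatorname{M}}
\def\endstatement{\hfill$\square$}
\def\done{\hfill$\blacksquare$\medskip}

\title{Black-Box Correction on Forward-Backward Envelopes:\\
A Deterministic Lower Bound and a Separation from Randomized Solvers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study solvers that minimize $f+g$, with $f$ $L$-smooth and strongly convex of condition number $\kappa$, while seeing $f$ only through the exact values and derivatives of the forward-backward envelope with parameter $\gamma<1/L$. We prove that, in high dimension, every deterministic solver of this kind needs $\frac12(\kappa^\beta-1)\ln(1/\varepsilon)$ queries to reduce the error by a factor $\varepsilon$. The exponent $\beta>1/2$ is explicit and tends to $1$ as $\gamma\to1/L$. The bound holds for every $g$ that is affine on some ball, such as the $\ell_1$ norm. Without uniform bounds on third derivatives, it also limits the tracking error of prediction-correction schemes built on these solvers, whatever their prediction. For $g=0$ and fixed $\gamma L<1/2$, we construct a randomized solver that needs only $O(\sqrt\kappa\log^6(2\kappa)\log(1/\varepsilon))$ queries. In that setting, randomization saves a power of the condition number.
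\end{abstract}

\section{Introduction}\label{sec:intro}
Consider the task of following the trajectory
\begin{equation}\label{eq:tv}
	x^*(t)=\argmin_{x\in\R^n}\{f(x;t)+g(x)\}
\end{equation}
at the times $t_k=kT_{\mathrm s}$. Here $f(\cdot;t)$ is $m$-strongly convex and $L$-smooth, and $g$ is convex and possibly nonsmooth. We write $x_k^*=x^*(t_k)$ and $\kappa=L/m>1$.

The \emph{forward-backward envelope} (FBE) \cite{patrinos,stella} turns each sampled problem into the unconstrained minimization of a differentiable function. Bastianello, Simonetto and Carli \cite{source} use it in a prediction-correction scheme. With $C$ correction steps per sample, they bound the asymptotic error by $O(\zeta^CT_{\mathrm s})$. The factor $\zeta$ is the linear rate of the inner solver, and $1-\zeta$ is of order $1/\kappa$ for all envelope parameters $\gamma\in[1/(4L),1/L)$.

One may hope to improve $\zeta$ by running a better smooth solver on the envelope. This works for the prediction. Its cost is quadratic, so its envelope is smooth and strongly convex \cite{patrinos,giselsson}, and for fixed $\gamma L$ Nesterov's method has a rate $1-\Omega(\kappa^{-1/2})$. The envelope of the correction, however, is nonconvex in general. The classical lower bounds \cite{nemirovski,nesterov} and their time-varying counterpart \cite{madden} scale with $\sqrt\kappa$, and leave open whether the same speed-up is available there.

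We contribute three results.
\emph{(i)} In high dimension, a deterministic solver that uses the envelope as a black box cannot beat the rate $(\kappa^\beta-1)/(\kappa^\beta+1)$, for an explicit $\beta\in(1/2,1)$. This holds even with derivatives of all orders, for every $g$ that is affine on some ball.
\emph{(ii)} For such solvers and such $g$, the same limit applies to the $\zeta$ in the global bound $O(\zeta^CT_{\mathrm s})$, even with unlimited prediction effort.
\emph{(iii)} For $g=0$ and fixed $\gamma L<1/2$, a case covered by (i), a randomized black-box solver attains the exponent $1/2$ up to logarithmic factors.

\begin{remark}
The closest lower bound that we know of is due to Vasin and Gasnikov \cite{vasin}. Using potential theory, they show that a fixed \emph{relative error} in the gradient rules out the accelerated rate for a class of gradient methods. We do not claim that phenomenon as new, and Lemma~\ref{lem:chain} below is a version of it suited to our purpose. Our oracle has no error: all its answers are germs of a single envelope. This has to be arranged in (i), and it is what makes (iii) possible. Dimension-free separations between deterministic and randomized methods are known for finding stationary points of nonsmooth nonconvex functions \cite{jordan}, where the adversary likewise shapes the function around the query points. Here the underlying problem is smooth and strongly convex.
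\end{remark}

\begin{remark}\label{rem:scope}
The lower bounds cover gradient, momentum, conjugate gradient, quasi-Newton and Newton methods run on the FBE; see \cite{liu}, \cite[Remark~3.2(ii)]{stella} and the gradient variant in \cite{source}. They do not cover methods that also use the forward-backward step itself, such as FISTA or Algorithm~2 of \cite{source}. That step is a by-product of evaluating the FBE, and it allows the exponent $1/2$ \cite{nesterov}. Our bounds measure the cost of discarding it.
\end{remark}

\paragraph*{Organization} Sec.~\ref{sec:model} defines the class of algorithms. Sec.~\ref{sec:results} states the theorems and outlines their proofs, Sec.~\ref{sec:examples} evaluates the exponent, and Sec.~\ref{sec:conclusion} lists open questions. Complete proofs are in the Appendix.

\paragraph*{Basic definitions} We write $\Sml$ for the $C^2$ functions on $\R^n$ with $mI\preceq\nabla^2f\preceq LI$, and $\Gamma_0$ for the proper, closed and convex functions. The Moreau envelope of $g\in\Gamma_0$ is $g^\gamma(x)=\min_y\{g(y)+\norm{y-x}^2/(2\gamma)\}$, and the minimizing $y$ is $\prox_{\gamma g}(x)$.

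\section{Prediction-Correction with Envelope Solvers}\label{sec:model}
The first two assumptions are those of the global result \cite[Theorem~1]{source}.

\begin{assumption}\label{as:convex}
We have $g\in\Gamma_0$, and $f(\cdot;t)\in\Sml$ for all $t\ge0$.
\end{assumption}

\begin{assumption}\label{as:drift}
For some $C_0>0$, $\norm{\nabla_{tx}f(x;t)}\le C_0$ for all $x$ and $t$.
\end{assumption}

\begin{assumption}\label{as:flat}
The function $g$ is finite and affine on an open ball with center $c$ and radius $r_0$.
\end{assumption}

Assumption~\ref{as:flat} is used only for lower bounds. It holds for the indicator of any closed convex set with nonempty interior. It holds with arbitrarily large $r_0$ for $g=\alpha\norm{\cdot}_1$, $\alpha\ge0$.

\subsection{Forward-backward envelope}
Fix $\gamma\in(0,1/L)$. The FBE of $f\in\Sml$ and $g\in\Gamma_0$ is
\begin{align}
	\env(x)&=\min_y\Big\{f(x)+\ip{\nabla f(x)}{y-x}+g(y)+\frac{\norm{y-x}^2}{2\gamma}\Big\}\label{eq:fbe}\\
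	&=f(x)-\frac\gamma2\norm{\nabla f(x)}^2+g^\gamma\big(x-\gamma\nabla f(x)\big).\label{eq:fbe2}
\end{align}
It has the same minimizer $x^*$ as $f+g$, and \cite[Theorem~2.6]{stella}
\begin{equation}\label{eq:grad}
	\nabla\env(x)=\big(I-\gamma\nabla^2f(x)\big)R(x),\qquad
	R(x)=\nabla f(x)+\nabla g^\gamma\big(x-\gamma\nabla f(x)\big).
\end{equation}
The \emph{residual} $R$ vanishes only at $x^*$.

\subsection{Envelope solvers}
An \emph{envelope solver} knows $m$, $L$, $\gamma$ and, unless stated otherwise, $g$. It queries $N$ points adaptively and then returns a point $\hat x$. The answer to a query is the germ of $\env$ at that point, as in the local oracle model of \cite{nemirovski}. The germ determines the value and every derivative that exists. Queries may lie anywhere in $\R^n$, trial points of a line search count as queries, and all other computation is free.

An \emph{envelope tracker} computes $x_k$ by running an envelope solver with $C$ queries on the FBE of $f(\cdot;t_k)$ and $g$. This solver may depend arbitrarily on the whole past $\{f(\cdot;t):t\le t_{k-1}\}$. In particular, it may start from the exact solution of the Taylor prediction problem of \cite{source}.

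\section{Complexity Analysis}\label{sec:results}
The lower bounds depend on the ratio $(1-\gamma m)/(1-\gamma L)$, which also appears in the stability condition of \cite[Theorem~1]{source}. Define
\begin{equation}\label{eq:beta}
	\beta=\bigg(1+\frac4\pi\arctan\sqrt{\frac{1-\gamma L}{1-\gamma m}}\bigg)^{-1}\in\Big(\frac12,1\Big),
	\qquad \bar\zeta(K)=\frac{K^\beta-1}{K^\beta+1}.
\end{equation}

\begin{theorem}\label{th:static}
Let $0<m<L$, $\gamma\in(0,1/L)$ and $N\ge1$.

(a) Let $0<\zeta<\bar\zeta(\kappa)$. There is $n_0=n_0(m,L,\gamma,\zeta,N)$ with the following property. For every $n\ge n_0$, every $g\in\Gamma_0$ satisfying Assumption~\ref{as:flat}, and every deterministic envelope solver with $N$ queries, some $f\in\Sml\cap C^\infty$ gives
$$
	\norm{\hat x-x^*}\ge\zeta^N\norm{c-x^*}>0.
$$

(b) Suppose instead that $g\in\Gamma_0$ is not disclosed to the solver and is chosen together with $f$, without Assumption~\ref{as:flat}. Then the same conclusion holds for any prescribed point $c$ and every $0<\zeta<\bar\zeta(1/(\gamma m))$. If $\kappa\ge2$, then $(\gamma m)^{-\beta}\ge\sqrt{\kappa\ln\kappa/(4\pi)}$ for every $\gamma\in(0,1/L)$.\endstatement
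\end{theorem}

Think of $c$ as the initial point. Since $\ln(1/\bar\zeta(K))\le2/(K^\beta-1)$, part (a) shows that reducing the distance to $x^*$ by a factor $\varepsilon$, in all dimensions, takes at least $\frac12(\kappa^\beta-1)\ln(1/\varepsilon)$ queries. By part (b), a deterministic solver that sees only the envelope cannot reach $O(\sqrt\kappa\log(1/\varepsilon))$ even if $\gamma$ is tuned to $\kappa$.

\begin{theorem}\label{th:tracking}
Let $0<m<L$, $\gamma\in(0,1/L)$ and $0<\zeta<\bar\zeta(\kappa)$. There is $a=a(m,L,\gamma,\zeta)>0$ with the following property. Let $C\ge1$ and $n\ge n_0(m,L,\gamma,\zeta,C)$, let $g\in\Gamma_0$ satisfy Assumption~\ref{as:flat}, and let $0<C_0T_{\mathrm s}\le2Lr_0$. For every deterministic envelope tracker there is a $C^\infty$ cost satisfying Assumptions~\ref{as:convex}--\ref{as:drift} for which
$$
	\norm{x_k-x_k^*}\ge a\,\zeta^C\,C_0T_{\mathrm s}\qquad\text{for all }k\ge1.
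$$
\endstatement
\end{theorem}

As $\gamma\to1/L$ we have $\bar\zeta(\kappa)\to(\kappa-1)/(\kappa+1)$. Hence, for deterministic envelope trackers, a dimension-free rate that is uniform over $\gamma\in[1/(4L),1/L)$ cannot improve on the order $1-\zeta\asymp1/\kappa$ of \cite{source}. The third derivatives of our costs are not bounded uniformly, so Theorem~\ref{th:tracking} does not concern the local result \cite[Theorem~2]{source}.

\begin{theorem}\label{th:random}
Let $g=0$ and $\gamma L<1/2$. There is a randomized envelope solver that uses only $\nabla\env$, makes at most
$$
	N_0=O\big(\sqrt\kappa\,\log^6(2\kappa)\big)
$$
queries, and satisfies $\E\norm{\hat x-x^*}^2\le\frac14\norm{c-x^*}^2$ for every $n$, every $f\in\Sml$ and every initial point $c$. The implied constant depends only on $\gamma L$. Under Assumptions~\ref{as:convex}--\ref{as:drift} and with $C\ge N_0$, repeating this solver gives an envelope tracker with
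$$
	\limsup_{k\to\infty}\big(\E\norm{x_k-x_k^*}^2\big)^{1/2}\le4\cdot2^{-C/N_0}\,\frac{C_0T_{\mathrm s}}m .
$$
\endstatement
\end{theorem}

The proofs of both bounds read \eqref{eq:fbe2} as a first-order partial differential equation for $f$. \emph{Locally}, this equation has many solutions. By \eqref{eq:grad}, changing the Hessian of $f$ near a query tilts $\nabla\env$ away from $R$ by any angle below a fixed $\psi$, and one can even make $\env$ affine there. We use the tilt to hide all but one new coordinate of a chain whose couplings have long range.

\emph{Along a characteristic}, there is no such freedom. For $g=0$ and $\gamma L<1/2$, the curve $\dot\xi=\gamma\nabla f(\xi)$, $\xi(0)=x$, satisfies
$$
	\nabla f(x)=\int_0^\infty e^{-t}\,\nabla\env(\xi(t))\,dt.
$$
The curve is unknown, but it can be found by a stochastic descent in the space of paths, using $\nabla\env$ at random times. We then remove most of the bias from the resulting estimate of $\nabla f(x)$ and pass it to an accelerated method.

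\section{Examples}\label{sec:examples}
For fixed $\gamma L$ we have $\beta=\beta_\infty-O(1/\kappa)$, where $\beta_\infty=(1+\frac4\pi\arctan\sqrt{1-\gamma L})^{-1}$. Thus $\kappa^\beta$ is of order $\kappa^{\beta_\infty}$.
\begin{center}
\begin{tabular}{c|cccccc}
	$\gamma L$ & $0.25$ & $0.45$ & $2/3$ & $0.8$ & $0.95$ & $0.99$\\\hline
	$\beta_\infty$ & $0.524$ & $0.552$ & $3/5$ & $0.651$ & $0.781$ & $0.887$
\end{tabular}
\end{center}
The experiments of \cite{source} use an $\ell_1$ term, $\gamma=0.8/L$ and a quadratic loss. If that loss is replaced by a general member of $\Sml$, deterministic envelope solvers still achieve the exponent $1/2$ in the prediction, but need an exponent above $0.65$ in the correction. For $g=0$ and $\gamma=0.45/L$, deterministic solvers need $\Omega(\kappa^{0.55})$ queries to halve the error, whereas $O(\sqrt\kappa\log^6\kappa)$ random queries halve its root mean square.

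\section{Conclusion}\label{sec:conclusion}
The FBE preserves the minimizer of a composite problem, but not its deterministic oracle complexity. For $g=0$ and $\gamma L<1/2$, randomization recovers the exponent $1/2$ up to logarithms. We have not shown that $\beta$ is the exact deterministic exponent. The randomized complexity for nonsmooth $g$, or for $\gamma L\ge1/2$, also remains open. Beyond $1/2$ a different idea is needed, since $hx^2/2$ and $(1/\gamma-h)x^2/2$ have the same envelope, so that $\env$ need not determine $\nabla f$.

\appendix
\section{Proofs}
Put $\theta=\gamma L$ and $s=1-\gamma(L+m)/2$, and define $\psi\in(0,\pi/2)$ by $\sin\psi=\gamma(L-m)/(2s)$. The identity $\cos(2\arctan u)=(1-u^2)/(1+u^2)$, with $u^2=(1-\gamma L)/(1-\gamma m)$, turns \eqref{eq:beta} into
\begin{equation}\label{eq:psi}
	1/\beta=2-2\psi/\pi .
\end{equation}

We use a slowly varying cutoff twice. Fix a smooth $\chi_0:\R\to[0,1]$ equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. Given $\eta>0$, choose $\eta'>0$, depending only on $\eta$, such that for every $r>0$ the function $\chi(x)=\chi_0(\eta'\ln(\norm x/r))$ satisfies
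$$
	\norm x\norm{\nabla\chi(x)}\le\eta,\qquad \norm x^2\norm{\nabla^2\chi(x)}\le\eta.
$$
It vanishes for $\norm x\ge r$ and equals $1$ for $\norm x\le r_1:=re^{-1/\eta'}$. If $h$ is smooth, with $|h(x)|\le K\norm x^2$ and $\norm{\nabla h(x)}\le K\norm x$ for $r_1\le\norm x\le r$, then the product rule gives
\begin{equation}\label{eq:cutoff}
	\norm{\nabla(\chi h)-\chi\nabla h}\le K\eta\norm x,\qquad
	\norm{\nabla^2(\chi h)-\chi\nabla^2h}\le3K\eta .
\end{equation}

\subsection{A chain with long-range couplings}
Coordinates are indexed from $0$, and $P_j$ keeps those with index at least $j$. The matrix below replaces the tridiagonal one of \cite{nesterov}. The phase argument is the one used by Helson and Szeg\H{o} \cite{helson} for the angle between past and future.

\begin{lemma}\label{lem:chain}
Let $0<\nu<1/2$, $0<\zeta<q<1$ and $N\ge1$. There are $J>N$, a symmetric $A\in\R^{J\times J}$ with spectrum in $[(1-q)^{2-2\nu},(1+q)^{2-2\nu}]$, and $b\ne0$, such that $\norm{P_NA^{-1}b}\ge\zeta^N\norm{A^{-1}b}$ and
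\begin{equation}\label{eq:angle}
	\norm{P_{j+1}(Ay-b)}\le\sin(\pi\nu)\norm{Ay-b}\qquad\text{whenever }0\le j<N,\ P_jy=0.
\end{equation}
\end{lemma}

\noindent\emph{Proof.} We first work in $\ell_2$, identified with power series in $z$. Let $Z$ be multiplication by $z$, and set
$$
	W=(I-qZ)^{1-\nu},\qquad A=WW^\top,\qquad b=(I-qZ)^{-\nu}e_0 .
$$
On the unit circle $1-q\le|1-qz|\le1+q$. This bounds $\norm W$ and $\norm{W^{-1}}$, and gives the stated spectral interval.

Let $P_jy=0$. Since $W^\top$ is upper triangular, $p=(I-qZ)W^\top y-e_0$ is a polynomial of degree at most $j$. The vector $\rho=Ay-b$ is the function $p(z)(1-qz)^{-\nu}$. On the unit circle, compare it with $u(z)=p(z)(1-q\bar z)^{-\nu}$, which has no Fourier mode above $j$. We have $u=e^{i\varphi}\rho$ with $|\varphi|=2\nu|\arg(1-qz)|\le\pi\nu$, and so
$$
	|\rho-\cos(\pi\nu)u|^2=\big(1-2\cos(\pi\nu)\cos\varphi+\cos^2(\pi\nu)\big)|\rho|^2\le\sin^2(\pi\nu)|\rho|^2.
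$$
Parseval's identity gives \eqref{eq:angle} in $\ell_2$.

The vector $k=(I-qZ)^{-1}e_0=(q^i)_{i\ge0}$ satisfies $Z^\top k=qk$. Hence $A^{-1}b=W^{-\top}k$ is a multiple of $k$, and $\norm{P_NA^{-1}b}=q^N\norm{A^{-1}b}$.

Now restrict $A$ and $b$ to the first $J>N$ coordinates. The spectral bounds persist. So does \eqref{eq:angle}: it is equivalent to $\norm{P_{j+1}\rho}\le\tan(\pi\nu)\norm{(I-P_{j+1})\rho}$, and truncation can only reduce the left side while leaving the right side unchanged. The truncated solutions are the $A$-orthogonal projections of $A^{-1}b$ onto the first $J$ coordinates, so they converge to it. Since $q^N>\zeta^N$, any large $J$ will do. \done

For $U\in\R^{n\times J}$ with orthonormal columns $u_0,\dots,u_{J-1}$, let $\Pi_j=UP_jU^\top$.

\begin{lemma}\label{lem:hard}
Let $L'\in\{L,1/\gamma\}$ and $0<\zeta<\bar\zeta(L'/m)$. There are $\mu,\lambda>0$ and a compact interval $\mathcal J\subset(m,L')$, depending only on $m,L,L',\gamma,\zeta$, with the following property. For each $N\ge1$ there is $J>N$ such that, for each $r>0$, there is a smooth $\Phi$ for which every $F(x)=\Phi(\norm x^2,U^\top x)$ satisfies:
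\begin{enumerate}
\item[(i)] $\nabla^2F$ has spectrum in $\mathcal J$, and $F(x)=\frac\mu2\norm x^2$ for $\norm x\ge r$;
\item[(ii)] the minimizer $x^*$ of $F$ has $\lambda r\le\norm{x^*}<r$ and $\norm{\Pi_Nx^*}\ge\zeta^N\norm{x^*}$;
\item[(iii)] if $0\le j<N$ and $\Pi_jx=0$, then $\norm{\Pi_{j+1}\nabla F(x)}<\sin\psi\,\norm{\nabla F(x)}$.
\end{enumerate}
\end{lemma}

\noindent\emph{Proof.} By \eqref{eq:psi} we can fix $q\in(\zeta,1)$ and $\nu\in(0,\psi/\pi)$ with $\big(\frac{1+q}{1-q}\big)^{2-2\nu}<L'/m$. Take $A$ and $b$ from Lemma~\ref{lem:chain}. Both inequalities of that lemma survive positive rescalings of $A$ and of $b$. Scale $A$ so that its spectrum lies in an interval $[\mu,\Lambda]\subset(m,L')$ independent of $N$. For a small $\eta\in(0,m)$, scale $b$ to $\norm b=\eta r_1$. With $y=U^\top x$, set
$$
	F(x)=\tfrac\mu2\norm x^2+\chi(x)h(x),\qquad h(x)=\tfrac12y^\top(A-\mu I)y-b^\top y .
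$$
Then \eqref{eq:cutoff} holds with $K=L'$. So $\nabla^2F$ is within $3L'\eta$ of $Q=\mu I+\chi U(A-\mu I)U^\top$, whose spectrum lies in $[\mu,\Lambda]$. This gives (i) for small $\eta$.

The point $UA^{-1}b$ has norm between $\eta r_1/L'$ and $\eta r_1/m<r_1$, and $\nabla F$ vanishes there. This gives (ii) with $\lambda=\eta e^{-1/\eta'}/L'$.

Let $\Pi_jx=0$ with $j<N$. By (ii), $x\ne x^*$, so $\nabla F(x)\ne0$. Since $\nabla\chi(x)$ is parallel to $x$, \eqref{eq:angle} gives
$$
	\norm{\Pi_{j+1}\nabla F(x)}=\chi\norm{P_{j+1}(Ay-b)}\le\sin(\pi\nu)\,\chi\norm{Ay-b}.
$$
If $\norm x\le r_1$, then $Ay-b=U^\top\nabla F(x)$, and (iii) follows. Otherwise $\norm b\le\eta\norm x$ and $\norm{\nabla F(x)-Qx}\le(1+L')\eta\norm x$. Moreover,
$$
	\norm{Qx}\ge m\norm x,\qquad \norm{Qx}\ge\norm{(\chi A+(1-\chi)\mu I)y}\ge\chi\norm{Ay}.
$$
Therefore $\chi\norm{Ay-b}\le(1+O(\eta))\norm{\nabla F(x)}$, with a constant depending only on $m$ and $L'$. As $\pi\nu<\psi$, (iii) holds for small $\eta$. \done

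\subsection{Making the envelope affine near a query}

\begin{lemma}\label{lem:local}
Let $\phi\in\Sml\cap C^\infty$ and $g\in\Gamma_0$ have envelope value $\bar M$ and residual $R$ at a point $\bar x$. Suppose that $\nabla^2\phi(\bar x)$ has spectrum in $(m,L)$, and that $g^\gamma$ is $C^\infty$ near $\bar x-\gamma\nabla\phi(\bar x)$. Let $\norm{R-v}<\sin\psi\,\norm R$. Then there is $f\in\Sml\cap C^\infty$, equal to $\phi$ outside an arbitrarily small ball around $\bar x$, such that the envelope of $(f,g)$ equals $\bar M+s\ip v{x-\bar x}$ near $\bar x$.
\end{lemma}

\noindent\emph{Proof.} Note that $R\ne0$. A multiple of a Householder reflection gives a symmetric $E$ with $ER=R-v$ and $\norm E=\norm{R-v}/\norm R<\sin\psi$. The matrix $H=\frac{L+m}2I+\frac s\gamma E$ has spectrum in $(m,L)$ and satisfies $(I-\gamma H)R=sv$.

Consider the equation
\begin{equation}\label{eq:pde}
	u(x)-\tfrac\gamma2\norm{\nabla u(x)}^2+g^\gamma\big(x-\gamma\nabla u(x)\big)=\bar M+s\ip v{x-\bar x}.
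\end{equation}
On the hyperplane $\bar x+R^\perp$, prescribe $u$ to equal the quadratic that has value $\phi(\bar x)$, gradient $\nabla\phi(\bar x)$ and Hessian $H$ at $\bar x$. The triple $(\bar x,\phi(\bar x),\nabla\phi(\bar x))$ satisfies \eqref{eq:pde} and is compatible with these data. At this triple, the derivative of the left side with respect to $\nabla u$ is $-\gamma R$, which is transversal to the hyperplane. These are the hypotheses of the local existence theorem for noncharacteristic first-order equations \cite[Sec.~3.2]{evans}. It yields a smooth solution $u$ near $\bar x$ with $\nabla u(\bar x)=\nabla\phi(\bar x)$.

Differentiating \eqref{eq:pde} at $\bar x$ gives $(I-\gamma\nabla^2u(\bar x))R=sv$. So the symmetric matrix $\nabla^2u(\bar x)-H$ annihilates $R$. Its quadratic form vanishes on $R^\perp$ by the choice of data. Hence $\nabla^2u(\bar x)=H$.

On a small ball around $\bar x$, the Hessians of $u$ and $\phi$ therefore have spectra in a compact subset of $(m,L)$. Take the cutoff supported in this ball and set $f=\phi+\chi(\cdot-\bar x)(u-\phi)$. The function $u-\phi$ and its gradient vanish at $\bar x$, so \eqref{eq:cutoff} applies with $K=L$. Thus $\nabla^2f$ is within $3L\eta$ of $(1-\chi)\nabla^2\phi+\chi\nabla^2u$ on the ball, and $f\in\Sml$ for small $\eta$. Near $\bar x$ we have $f=u$, and \eqref{eq:fbe2} and \eqref{eq:pde} give the claim. \done

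\subsection{The deterministic lower bounds}

\subsubsection{Known regularizer}
Moving an affine term between $f$ and $g$ does not change \eqref{eq:fbe}. After a translation we may thus assume that $c=0$ and that $g=0$ on the ball of Assumption~\ref{as:flat}. By convexity $g\ge0$, so $g^\gamma=0$ on that ball too.

Take any $0<r\le r_0/2$, apply Lemma~\ref{lem:hard} with $L'=L$, and put $n_0=J+N+1$. Whatever $U$ is, $x^*$ minimizes $F+g$. The map $x\mapsto x-\gamma\nabla F(x)$ is nonexpansive and equals $(1-\gamma\mu)x$ for $\norm x=r$. Hence it sends $\{\norm x\le r\}$ into $\{\norm x<2r\}$. For $\norm x\le r$, the pair $(F,g)$ therefore has residual $\nabla F(x)$ and envelope $F(x)-\frac\gamma2\norm{\nabla F(x)}^2$.

We now choose $U$ while the solver runs, as in \cite{nemirovski}. We may assume that the queries $z_0,\dots,z_{N-1}$ are distinct. When $z_j$ is announced, pick a unit vector $u_j$ orthogonal to $z_0,\dots,z_j$ and to $u_0,\dots,u_{j-1}$. All later columns will also be orthogonal to $z_j$. So $\Pi_jz_j=0$, and $U^\top z_j$ is already determined. Because $F(x)=\Phi(\norm x^2,U^\top x)$, the quantities
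$$
	F(z_j),\qquad\norm{\nabla F(z_j)},\qquad v_j=(I-\Pi_{j+1})\nabla F(z_j)
$$
depend only on $z_j$ and $u_0,\dots,u_j$. Answer as follows.
\begin{itemize}
\item If $\norm{z_j}>r$, return the germ of the envelope of $(\frac\mu2\norm\cdot^2,g)$.
\item If $\norm{z_j}\le r$, return the germ of $x\mapsto F(z_j)-\frac\gamma2\norm{\nabla F(z_j)}^2+s\ip{v_j}{x-z_j}$.
\end{itemize}
Once the solver has returned $\hat x$, complete $U$ with orthonormal columns $u_N,\dots,u_{J-1}$ that are orthogonal to $\hat x$, to all queries and to the earlier columns.

By Lemma~\ref{lem:hard}(iii), Lemma~\ref{lem:local} applies with $\phi=F$ and $v=v_j$ at each query of the second kind. Apply it in disjoint closed balls that lie in $\{\norm x<2r\}$ and contain neither $x^*$ nor any other query. The resulting $f\in\Sml\cap C^\infty$ reproduces every answer, so the solver returns $\hat x$ on $(f,g)$. The minimizer is still $x^*$. Since $\Pi_N\hat x=0$,
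\begin{equation}\label{eq:final}
	\norm{\hat x-x^*}\ge\norm{\Pi_Nx^*}\ge\zeta^N\norm{x^*}\ge\zeta^N\lambda r .
\end{equation}
This proves Theorem~\ref{th:static}(a). Note also that $f=\frac\mu2\norm\cdot^2$ for $\norm x\ge2r$. \done

\subsubsection{Undisclosed regularizer}
Again let $c=0$, and apply Lemma~\ref{lem:hard} with $L'=1/\gamma$ and $r=1$. Choose $\mu'\in(m,L)$ below the interval $\mathcal J$, and put $\phi=\frac{\mu'}2\norm\cdot^2$ and $s'=1-\gamma\mu'$. The function $x\mapsto s'(F-\phi)(x/s')$ is smooth and convex, with Hessian at most $I/\gamma$. By Moreau's characterization \cite[Theorem~18.15]{bauschke}, it equals $g^\gamma$ for some $g\in\Gamma_0$.

By \eqref{eq:fbe2} and \eqref{eq:grad}, the pair $(\phi,g)$ has residual $\nabla F$ and envelope $s'F$ everywhere. Choose $U$ as before, and answer every query with the germ of $s'F(z_j)+s\ip{v_j}{x-z_j}$. Applying Lemma~\ref{lem:local} to $\phi$ at all queries, in disjoint balls that avoid $x^*$, gives \eqref{eq:final} again.

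If $\kappa\ge2$, then $\psi\ge\sin\psi\ge\theta/4$, and \eqref{eq:psi} gives $2\beta\ge1+\theta/(4\pi)$. Hence
$$
	(\gamma m)^{-2\beta}=(\kappa/\theta)^{2\beta}\ge\frac\kappa\theta\,\kappa^{\theta/(4\pi)}\ge\frac{\kappa\ln\kappa}{4\pi}.
$$
This proves Theorem~\ref{th:static}(b). \done

\subsubsection{Tracking}
Normalize $g$ as in part (a), and let $r=C_0T_{\mathrm s}/(4L)\le r_0/2$. Fix a smooth $\sigma:[0,1]\to[0,1]$ with $0\le\sigma'\le2$, equal to $0$ near $0$ and to $1$ near $1$. Start from $f(\cdot;0)=f_0=\frac\mu2\norm\cdot^2$.

Once the cost is defined up to $t_{k-1}$, the solver that the tracker uses at $t_k$ is fixed. Let $f_k$ be the function constructed against it in part (a), with $N=C$. Set
$$
	f(\cdot;t_{k-1}+\tau T_{\mathrm s})=(1-\sigma(\tau))f_{k-1}+\sigma(\tau)f_k,\qquad 0\le\tau\le1 .
$$
This cost is $C^\infty$ and satisfies Assumption~\ref{as:convex}. The difference $f_k-f_{k-1}$ has an $L$-Lipschitz gradient and vanishes for $\norm x\ge2r$, so its gradient has norm at most $2rL$. Therefore $\norm{\nabla_{tx}f}\le4rL/T_{\mathrm s}=C_0$. Now \eqref{eq:final} gives Theorem~\ref{th:tracking} with $a=\lambda/(4L)$. \done

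\subsection{The randomized solver}
Here $g=0$ and $\delta:=1-2\theta>0$. Implied constants depend only on $\delta$.

\subsubsection{Recovering the gradient of the cost}

\begin{lemma}\label{lem:recover}
For every $x$ and every integer $j\ge1$, one can compute from $O(2^jj^3)$ evaluations of $\nabla\env$ a random vector $Y_j$ with $\E\norm{Y_j-\nabla f(x)}^2\le2^{-j}\norm{\nabla f(x)}^2$.
\end{lemma}

\noindent\emph{Proof.} Multiplying $f$ and $\env$ by $\gamma$, we may assume that $\gamma=1$ and $0\preceq\nabla^2f\preceq\theta I$. Write $G_0=\norm{\nabla f(x)}$.

\emph{Step 1: an objective on paths.} For functions of $t\ge0$, norms and inner products are those of $L^2(e^{-t}dt;\R^n)$. Define an operator and its adjoint by
$$
	(\I w)(t)=\int_0^tw(\tau)\,d\tau,\qquad(\I^*u)(t)=\int_t^\infty e^{t-\tau}u(\tau)\,d\tau .
$$
After multiplication by $e^{-t/2}$, $\I$ becomes convolution with $e^{-t/2}\mathbf 1_{t\ge0}$. So $\norm\I\le2$.

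For a bounded, compactly supported velocity $w$, let
$$
	\xi=x+\I w,\quad G=\nabla f(\xi),\quad H=\nabla^2f(\xi),\quad u=\nabla\env(\xi),\quad d(w)=w-G .
$$
The map $w\mapsto G$ is $2\theta$-Lipschitz, so $d$ is $2$-Lipschitz. From $\norm G\le G_0+2\theta\norm w\le G_0+2\theta(\norm d+\norm G)$ we get
\begin{equation}\label{eq:size}
	\norm u\le\norm G\le(G_0+\norm d)/\delta .
\end{equation}
Since $\dot G=Hw$, we have $u=G-HG=G-\dot G+Hd$. Integration by parts gives, for every $t\ge0$,
\begin{equation}\label{eq:key}
	(\I^*u)(t)=G(t)+\big(\I^*(Hd)\big)(t).
\end{equation}
The functional $\frac12\norm{d(w)}^2$ is $C^1$ along segments of such velocities. Its gradient is $a(w)=d-\I^*(Hd)$. By \eqref{eq:key},
\begin{equation}\label{eq:a}
	a(w)=w-\I^*u,\qquad \norm{a(w)-d(w)}\le(1-\delta)\norm{d(w)} .
\end{equation}
The first formula involves $f$ only through $\nabla\env$.

\emph{Step 2: sampling the gradient.} Fix a large integer $B$. Suppose that $w$ is supported in $[0,T']$, and let $T=T'+\ln B$. Draw $\tau_1,\dots,\tau_B$ independently and uniformly from $[0,T]$, and set
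$$
	\hat a(t)=w(t)-\frac TB\sum_{i=1}^Be^{t-\tau_i}\,\mathbf 1_{t<\tau_i}\,u(\tau_i).
$$
This costs $B$ queries and is supported in $[0,T]$. Its mean is $w-\I^*(u\mathbf 1_{[0,T]})$. As $u$ is constant after $T'$, its squared bias is at most $4\norm u^2/B$. The function $t\mapsto e^{t-\tau}\mathbf 1_{t<\tau}$ has squared norm at most $e^{-\tau}$, so the variance is at most $T\norm u^2/B$. Thus
\begin{equation}\label{eq:mse}
	\E\norm{\hat a-a(w)}^2\le(T+4)\norm u^2/B .
\end{equation}

\emph{Step 3: descent.} No Lipschitz bound on $a$ is available, so we evaluate it at a random point of each step, as in \cite{zhang,cutkosky}. Let $\eta\le1/4$ be a sufficiently small absolute multiple of $\delta^2$, and let $K=\lceil16\ln B/(\eta\delta)^2\rceil$. Start from $w_0=p_0=0$. For $k<K$, draw $\vartheta_k$ uniformly from $[0,1]$. Let $\hat a_k$ be the estimate of $a_k=a(w_k-\vartheta_k\eta^2p_k)$ from Step~2, with $T'=k\ln B$, and set
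$$
	w_{k+1}=w_k-\eta^2p_k,\qquad p_{k+1}=p_k+\eta(\hat a_k-p_k).
$$
By induction, $w_k$ and $p_k$ are bounded and supported in $[0,k\ln B]$. Put $d_k=d(w_k)$, $e_k=\hat a_k-a_k$, and
$$
	V_k=\tfrac12\norm{d_k}^2+\tfrac\eta2\norm{p_k}^2-\eta\delta\ip{p_k}{d_k},\qquad
	S_k=\norm{p_k}^2+\delta^2\norm{d_k}^2 .
$$
Then $\frac14\norm{d_k}^2\le V_k\le S_k/\delta^2$. The three terms of $V_k$ evolve as follows:
\begin{align*}
	\E\tfrac12\norm{d_{k+1}}^2&=\E\big[\tfrac12\norm{d_k}^2-\eta^2\ip{a_k}{p_k}\big],\\
	\tfrac\eta2\norm{p_{k+1}}^2&=\tfrac\eta2\norm{p_k}^2+\eta^2\ip{p_k}{\hat a_k-p_k}+\tfrac{\eta^3}2\norm{\hat a_k-p_k}^2,\\
	\ip{p_{k+1}}{d_{k+1}}&\ge\ip{p_k}{d_k}+\eta\ip{\hat a_k-p_k}{d_k}-2\eta^2\norm{p_{k+1}}\norm{p_k}.
\end{align*}
The first line is the fundamental theorem of calculus in $\vartheta_k$, and the third uses that $d$ is $2$-Lipschitz. By \eqref{eq:a}, $\norm{a_k-d_k}\le(1-\delta)\norm{d_k}+4\eta^2\norm{p_k}$, so that $\ip{a_k}{d_k}\ge\delta\norm{d_k}^2-4\eta^2\norm{p_k}\norm{d_k}$. The terms $\ip{a_k}{p_k}$ cancel, and for an absolute constant $c_1$ we obtain
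\begin{align*}
	\eta^{-2}\,\E[V_{k+1}-V_k]
	&\le\E\Big[-S_k+\delta\ip{p_k}{d_k}+\ip{e_k}{p_k-\delta d_k}+c_1\eta\big(\norm{p_k}^2+\norm{d_k}^2+\norm{e_k}^2\big)\Big]\\
	&\le\E\big[-\tfrac18S_k+3\norm{e_k}^2\big].
\end{align*}
The last step uses $\delta\ip{p_k}{d_k}\le S_k/2$, the bound $\ip{e_k}{p_k-\delta d_k}\le S_k/4+2\norm{e_k}^2$, and the choice of $\eta$.

By \eqref{eq:size} and \eqref{eq:mse}, $\E\norm{e_k}^2\le\epsilon_B(G_0^2+\E S_k)$, where $\epsilon_B=3(K\ln B+4)/(B\delta^4)=O(\ln^2B/B)$. For large $B$ we have $3\epsilon_B\le1/16$, and so
$$
	\E V_{k+1}\le(1-\eta^2\delta^2/16)\,\E V_k+3\eta^2\epsilon_BG_0^2 .
$$
Since $V_0=G_0^2/2$, it follows that $\E\norm{d_K}^2=O(\ln^2B/B)\,G_0^2$.

\emph{Step 4: the estimate.} Along the path of $w_K$, average $u(\tau)$ over $B$ independent standard exponential times $\tau$. Given the path, the mean of this average is $(\I^*u)(0)$. By \eqref{eq:key}, it lies within $\theta\norm{d_K}$ of $G(0)=\nabla f(x)$. The conditional variance is at most $\norm u^2/B$. With \eqref{eq:size}, the mean squared error is $O(\ln^2B/B)\,G_0^2$, after $(K+1)B=O(B\ln B)$ queries in total. Take $B$ to be a large multiple of $2^jj^2$. \done

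\subsubsection{Removing the bias}
We use randomized multilevel estimation \cite{rhee,asi}. Let $D=\lceil4+\frac12\log_2\kappa\rceil$ and $Y_0=0$. Let $\iota_1,\dots,\iota_D$ be Bernoulli variables with means $2^{-1},\dots,2^{-D}$, independent of each other and of the $Y_j$. Set
$$
	Y=\sum_{j=1}^D2^j\iota_j\,(Y_j-Y_{j-1}).
$$
The vector $Y_j$ has to be computed with probability at most $2^{1-j}$, so $Y$ costs $O(D^4)$ queries on average. Given the $Y_j$, its mean is $Y_D$ and its variance is at most $\sum_j2^j\norm{Y_j-Y_{j-1}}^2$. Lemma~\ref{lem:recover} gives $\E\norm{Y_j-Y_{j-1}}^2\le6\cdot2^{-j}\norm{\nabla f(x)}^2$. Hence, with $\epsilon=\frac14\kappa^{-1/4}$ and $\varrho=6D+4$,
\begin{equation}\label{eq:Y}
	\norm{\E Y-\nabla f(x)}\le\epsilon\norm{\nabla f(x)},\qquad \E\norm Y^2\le\varrho\norm{\nabla f(x)}^2 .
\end{equation}

\subsubsection{Acceleration and tracking}
For unbiased estimates, the second inequality in \eqref{eq:Y} is known to permit acceleration \cite{vaswani}. We check that the remaining bias is harmless. Let $\tau=1/(2\varrho\sqrt\kappa)$, start from $y=z=c$, and iterate
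$$
	x=\frac{y+\tau z}{1+\tau},\qquad y^+=x-\frac{Y}{L\varrho},\qquad z^+=\bar z-\frac\tau mY,\qquad \bar z=(1-\tau)z+\tau x,
$$
where $Y$ is a fresh estimate of $G=\nabla f(x)$. Let $V=f(y)-f(x^*)+\frac m2\norm{z-x^*}^2$. Conditionally on $(y,z)$, smoothness and \eqref{eq:Y} give
\begin{align*}
	\E f(y^+)&\le f(x)-\big(\tfrac12-\epsilon\big)\frac{\norm G^2}{L\varrho},\\
	\tfrac m2\E\norm{z^+-x^*}^2&\le\tfrac m2\norm{\bar z-x^*}^2-\tau\ip G{\bar z-x^*}+\tau\epsilon\norm G\norm{\bar z-x^*}+\frac{\norm G^2}{8L\varrho}.
\end{align*}
We have $\tau(\bar z-x^*)=\tau(x-x^*)+(1-\tau)(x-y)$. Strong convexity of $f$ and convexity of $\norm\cdot^2$ then yield
$$
	f(x)-f(x^*)+\tfrac m2\norm{\bar z-x^*}^2-\tau\ip G{\bar z-x^*}\le(1-\tau)V .
$$
Since $\bar z$ lies between $y$ and $z$, we also have $\frac m2\norm{\bar z-x^*}^2\le V$. Therefore
$$
	\tau\epsilon\norm G\norm{\bar z-x^*}\le\frac\tau2V+\frac{\tau\epsilon^2}m\norm G^2=\frac\tau2V+\frac{\norm G^2}{32L\varrho}.
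$$
As $\frac12-\epsilon\ge\frac14>\frac18+\frac1{32}$, we conclude that $\E V^+\le(1-\tau/2)V$.

Initially $V\le\frac{L+m}2\norm{c-x^*}^2$. After $\lceil(2/\tau)\ln(8\kappa+8)\rceil$ iterations, it follows that $\E\norm{y-x^*}^2\le\frac18\norm{c-x^*}^2$. The expected number of queries is at most some integer $\bar N=O(\sqrt\kappa\log^6(2\kappa))$. Set $N_0=8\bar N$. Return $y$ if the run needs at most $N_0$ queries; otherwise stop and return $c$. The second case has probability at most $1/8$ by Markov's inequality. Hence $\E\norm{\hat x-x^*}^2\le\frac14\norm{c-x^*}^2$.

For tracking, run this solver $\lfloor C/N_0\rfloor$ times in succession at each $t_k$, starting from $x_{k-1}$. Assumptions~\ref{as:convex}--\ref{as:drift} give $\norm{x_k^*-x_{k-1}^*}\le C_0T_{\mathrm s}/m$. By Minkowski's inequality, $E_k=(\E\norm{x_k-x_k^*}^2)^{1/2}$ satisfies
$$
	E_k\le2^{-\lfloor C/N_0\rfloor}\big(E_{k-1}+C_0T_{\mathrm s}/m\big).
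$$
The factor in front is at most $\min\{1/2,\,2\cdot2^{-C/N_0}\}$. Summing the geometric series completes the proof of Theorem~\ref{th:random}. \done

\end{document}
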